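# Causal Discovery in Modular Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning causal relations from one non-stationary time series is hard, because we observe neither when a mechanism changes nor which variable it belongs to. We study this problem for *modular* time series, in which every combination of the variables' mechanisms eventually occurs. Semi-stationary series with pairwise coprime periods are the simplest example. Suppose that the mechanisms range over a compact set and follow an unknown schedule of zero entropy. We prove that one trajectory then determines every lagged edge, every contemporaneous edge and every mechanism, at every time point, unless some edge has an explicit degenerate form that we call *inert*. If an edge is inert, no method can succeed. The result is non-parametric, covers discrete and continuous variables, and assumes neither faithfulness nor genericity. Neither compactness nor zero entropy can be dropped. The proof rests on a rigidity theorem for families of distributions that factor freely in two different ways.

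## 1 Introduction

Causal discovery seeks the graph of a structural causal model (SCM) from observational data. Constraint-based methods assume faithfulness and determine the graph up to Markov equivalence (Spirtes et al., 2000). Their time series versions, such as PCMCI (Runge et al., 2019), use stationarity to pool samples and time order to orient lagged edges.

Gao et al. (2023) relaxed stationarity by giving each variable its own clock. In their *semi-stationary* model, the mechanism of variable $j$ repeats with period $\omega_j$. Their soundness theorem concerns discrete series in the infinite-sample limit. It assumes faithfulness, a bound on the periods, that each change of mechanism changes the parent set, and that there are no contemporaneous effects. Under the last assumption time orients every edge, and non-stationarity is only an obstacle.

Their running example, with periods $3$, $2$ and $1$, suggests that separate clocks carry causal information. By the Chinese remainder theorem, each mechanism of the first variable is at some time combined with each mechanism of the second. The trajectory thus displays *modularity*: any mechanism can be exchanged while the others stay in place. This property is often taken to be what makes a factorization causal.

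Does modularity determine the causal order? The difficulty is that a rival order may regroup the same changes into entirely different modules. In general the answer is no. The family of all Gaussian laws is modular in every order, and so is the family of all positive probability tables. Existing methods therefore assume that wrong orders fail, or argue that they typically do. We show that these counterexamples depend on the mechanisms being unbounded, and we classify all the exceptions that remain.

Our contributions are:

- **A rigidity theorem.** If two sets of variables can each be varied freely of the rest within a compact family, then changes in one reach the other only through their intersection (Lemma 3.3).
- **A necessary and sufficient condition for identification.** One trajectory determines the whole time-varying model if and only if no edge is inert (Theorem 3.1). The condition involves only the true mechanisms at the two ends of an edge. Our algorithm, SPLICE, needs only a bound on the lag.
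- **Consistency and sharpness.** A counting version of the algorithm is strongly consistent for discrete series with independently changing mechanisms (Theorem 3.5). Section 4 shows that compactness and zero entropy are both needed.

### 1.1 Related Work

The use of changes to orient edges goes back at least to Hoover (1990) and Tian and Pearl (2001). The closest method is CD-NOD (Huang et al., 2020), which selects the direction in which the modules change independently. It relies on their being dependent in the reverse direction. We prove this dependence for compact families without inert edges. Guo et al. (2023) identify the graph from exchangeable data under a faithfulness assumption; see also Reizinger et al. (2024). Perry et al. (2022) use sparse shifts across labelled environments, again with faithfulness.

For hidden regimes, Hulsman et al. (2026) treat Markov switching with exponential-family noise. Zan et al. (2026) assume adjacency faithfulness and an identifiable functional class. Rabel and Runge (2025) build regime detection into independence tests, and Reiter (2026) studies linear models with periodic coefficients.

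Freely varying marginals and conditionals are the *cuts* of Barndorff-Nielsen (1978), which underlie weak exogeneity (Engle et al., 1983). Families and priors that factor in several orders were studied by Dawid and Lauritzen (1993) and Geiger and Heckerman (1997, 2002). To our knowledge, the rigidity of compact families is new.

That zero-entropy signals can be separated from noise is an idea of Furstenberg (1967); see also Furstenberg et al. (1995) and Lev et al. (2015). Our first stage adapts it, using a form of Pinsker's entropy formula and pattern matching in the manner of Ornstein (1978). Linking equivalent models by single reversals follows Chickering (1995).

## 2 SPLICE: Capturing Modularity of the Causal Structure

Section 2.1 defines the model, and Section 2.2 lists the assumptions.

### 2.1 Preliminaries

Write $[n]=\{1,\dots,n\}$. The variable $X^j_t$ takes values in a finite set or a real interval, and integrals use counting or Lebesgue measure accordingly. Let $X_t=(X^1_t,\dots,X^n_t)$. For a known lag bound $\tau\ge1$, let $W_t=(X_{t-\tau},\dots,X_{t-1})$.

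**Definition 2.1 (Regular Family).** A *kernel* is a continuous, strictly positive conditional density $P(x\mid w)$ of a time slice given the previous $\tau$ slices. For $S\subseteq[n]$, its marginal is $P_S(x_S\mid w)$, with $P_\emptyset=1$. A set $\mathcal P$ of kernels is *regular* if it is compact under locally uniform convergence and each $P_S(x_S\mid w)$ is finite and jointly continuous in $(P,x_S,w)$.

For finite alphabets, this says that $\mathcal P$ is closed and its probabilities are bounded away from zero. Given an order of the variables, the chain rule writes each kernel uniquely as a product of $n$ conditionals, which we call its *factors*.

**Definition 2.2 (Scheduled SCM).** Label the variables in their unknown causal order. A *schedule* is a random sequence $\theta=(p_{1,t},\dots,p_{n,t})_{t\in\mathbb Z}$ of conditional densities, called *mechanisms*. The series follows a scheduled SCM if, given $\theta$ and $X_{<t}$, the slice $X_t$ has density $P_t(\cdot\mid W_t)$, where
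$$P_t(x\mid w)=\prod_{j=1}^n p_{j,t}(x_j\mid w,x_1,\dots,x_{j-1}).$$
The parents of $X^j_t$ are the lagged and contemporaneous variables on which $p_{j,t}$ depends.

This is the law generated by equations $X^j_t=f_{j,t}(\mathrm{Pa}(X^j_t),\epsilon^j_t)$ with independent noises. Let $\mathcal P$ be the support of the law of $P_0$. Let $M_j$ be the set of $j$th factors of members of $\mathcal P$ in the causal order. The *contemporaneous graph* $G$ on $[n]$ has an edge $k\to j$ if some member of $M_j$ depends on $x_k$.

**Definition 2.3 (Modular Order).** An order is *modular* if, whenever each of the $n$ factors in that order is taken from some member of $\mathcal P$, their product belongs to $\mathcal P$.

**Definition 2.4 (Splice and Cut).** The *splice* of kernels $Q$ and $P$ at $S\subseteq[n]$ is
$$Q\star_S P=Q_S\,\frac{P}{P_S}.$$
The set $S$ is a *cut* if $Q\star_SP\in\mathcal P$ for all $P,Q\in\mathcal P$.

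An order is modular if and only if all its initial segments are cuts. Necessity is immediate. For sufficiency, suppose $R\in\mathcal P$ has the desired first $i-1$ factors and $P\in\mathcal P$ has the desired $i$th factor. Splicing $R$ and $P$ at the first $i-1$ variables gives a member with the desired first $i$ factors.

**Definition 2.5 (Inert Edge).** Let $k\to j$ be an edge of $G$ that is the only directed path from $k$ to $j$. Let $z$ collect $w$ and the parents of $k$ and $j$ in $G$ other than $k$. For $p\in M_k$ and $q\in M_j$, put
$$(p\circ q)(x_j\mid z)=\int p(x_k\mid z)\,q(x_j\mid x_k,z)\,dx_k .$$
The edge is *inert* if both of the following hold:

1. For every $q\in M_j$, the density $\bar q=p\circ q$ is the same for all $p\in M_k$.
2. For all $q,q'\in M_j$, the function $q\,\bar q'/\bar q$ belongs to $M_j$.

The first condition says that no change in the cause's mechanism ever shows in the effect. The second says that the effect's mechanism splits into a marginal part and a dependence part that vary freely of each other.

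### 2.2 Assumptions for SPLICE

- **A1. Sufficiency and Acyclicity.** The series follows a scheduled SCM.
- **A2. Recurrence.** The pair $(\theta,X)$ is stationary and ergodic.
- **A3. Compactness.** The family $\mathcal P$ is regular.
- **A4. Zero Entropy.** For every measurable function $\phi$ with finitely many values, the sequence $\zeta_t=\phi(\theta\text{ shifted by }t)$ has Shannon entropy $H(\zeta_1,\dots,\zeta_T)=o(T)$.
- **A5. Modularity.** The causal order is modular.

Given its schedule, the series is non-stationary. A2 places the time origin at random; for a periodic schedule, it draws the phase uniformly. A4 holds for periodic schedules, for schedules with arbitrary real periods, and for aperiodic ones such as the Thue–Morse sequence.

A5 constrains only the support, so the mechanisms may be strongly correlated. It holds in particular when $p_{1,0},\dots,p_{n,0}$ are independent. This is the case for pairwise coprime periods, and for real periods with $1,1/\omega_1,\dots,1/\omega_n$ rationally independent.

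## 3 SPLICE Algorithm

Fix a refining sequence of finite partitions of the space of time slices that generates its Borel sets.

> **Algorithm 1: SPLICE (infinite-sample form)**
>
> 1. **Input:** one trajectory $(X_t)$ and the lag bound $\tau$.
> 2. For each $t$ and $L$, let $\Pi_L(t)$ be the set of times $s$ such that $X_{s-\tau-i}$ and $X_{t-\tau-i}$ share a cell of the $L$th partition for all $i\in[L]$.
> 3. Take the weak limit of the empirical law of $(W_s,X_s)$ over $s\in\Pi_L(t)\cap[T]$, as $T\to\infty$ and then $L\to\infty$. Let $\hat P_t(x\mid w)$ be its continuous conditional density.
> 4. Let $\hat{\mathcal P}$ be the closure of $\{\hat P_t\}$, and set $V=[n]$.
> 5. While $V\ne\emptyset$, find $k\in V$ such that $V\setminus\{k\}$ is a cut of $\hat{\mathcal P}$. Give $k$ position $|V|$ and remove it from $V$.
> 6. **Return** the factors of each $\hat P_t$ in this order, and the variables on which they depend.

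**Overview of Algorithm 1.** Gao et al. partition time by a guessed period. Lines 2–3 instead partition it by the remote past, which serves as a proxy for the unknown clocks. Lines 4–5 discard the time labels and keep only the set of kernels that occur. They find an order using $O(n^2)$ cut tests.

### 3.1 Theoretical Guarantees

The main theorem characterizes when the model can be recovered. It rests on three lemmas. Complete proofs are in the Appendix.

**Theorem 3.1.** *Assume A1–A4.*

*(a) Almost surely, $\hat P_t=P_t$ for every $t$. In particular, if there are no contemporaneous edges, all mechanisms and parent sets are determined.*

*(b) If A5 holds and $G$ has no inert edge, then almost surely SPLICE returns the true mechanism and the true parent set of $X^j_t$, for every $j$ and $t$.*

*(c) If A5 holds and $G$ has an inert edge, then another model satisfying A1–A5 generates the same process $X$ and has a different graph.*

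*The quantities recovered in (a) and (b) are already determined by $(X_t)_{t\ge1}$.*

For positive mechanisms, part (a) gives the conclusion of Gao et al. without periodicity, discreteness, faithfulness or hard mechanism changes. Part (b) adds contemporaneous effects. Since it recovers the mechanisms, it also determines the effect of any intervention at any time.

**Lemma 3.2.** *Under A1–A4, almost surely $\hat P_t=P_t$ for all $t$, and $\hat{\mathcal P}=\mathcal P$.*

*Proof sketch.* A zero-entropy schedule holds no information about $X_t$ beyond what the past of $X$ holds. Conditioning on the remote past therefore has the same effect as conditioning on the schedule as well. It also leaves the window $W_t$ free to take any value, so the entire kernel is revealed. See Appendix A.

The next lemma is the heart of the paper. It concerns an arbitrary regular family and involves no causal assumption.

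**Lemma 3.3 (Rigidity).** *Let $S$ and $S'$ be cuts of a regular family $\mathcal P$. Then for all $P,Q\in\mathcal P$,*
$$(Q\star_SP)_{S'}=Q_{S\cap S'}\,\frac{P_{S'}}{P_{S\cap S'}}.\tag{1}$$
*Moreover, $S\cap S'$ is a cut.*

*Proof sketch.* Take two variables $u$ and $v$. Suppose that changing the marginal of $u$ multiplies the marginal of $v$ by $e^{r(v)}$. Splicing in the opposite direction then tilts the conditional of $v$ by both $e^{r}$ and $e^{-r}$. At an extreme conditional this forces $r=0$. Uniqueness of matrix scaling carries the conclusion from the extreme points to the whole family. See Appendix B.

**Lemma 3.4.** *Under A1–A5, every topological order of $G$ is modular. Some other order is modular if and only if $G$ has an inert edge.*

*Proof sketch.* Cuts are closed under intersection, so any two modular orders are linked by exchanges of neighbours that preserve modularity. By (1), such an exchange can reverse an edge exactly when the edge is inert. See Appendix C.

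For finite alphabets, the limits and cut tests can be replaced by statistics of $X_1,\dots,X_T$. Let $L=\lfloor\log\log T\rfloor$ and $c_t=(X_{t-\tau-L},\dots,X_{t-\tau-1})$. Let $N(c,w,x)$ count the times $\tau+L<t\le T$ with $(c_t,W_t,X_t)=(c,w,x)$. For those times, set
$$\hat P^T_t(x\mid w)\propto N(c_t,w,x)+1 .$$
For each order, form the empirical joint law over $t$ of the $n$ factors of $\hat P^T_t$. Score the order by the Wasserstein distance between this law and the product of its $n$ marginals.

**Theorem 3.5.** *Assume A1–A4 and finite alphabets. Almost surely,*
$$\frac1T\sum_t\|\hat P_t^T-P_t\|_\infty\to0.$$
*Suppose also that $p_{1,0},\dots,p_{n,0}$ are independent and no edge is inert. Then almost surely, for all large $T$, every order of least score is a topological order of $G$.*

Rigidity remains informative when modularity holds only between groups of variables. Within a group, clocks may be shared and contemporaneous dependence may be arbitrary. It may come, for example, from feedback or from serially independent hidden confounders.

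**Corollary 3.6.** *Suppose the variables split into unknown blocks, A2–A4 hold, and A1 and A5 hold with each block treated as one vector variable. There is a smallest cut $C(j)$ containing $j$, and the trajectory determines it. It lies within the block of $j$ and the ancestors of that block. It meets every block in which some change of mechanism, made alone, alters $P_{\{j\}}$.*

## 4 Examples

The following examples are worked analytically.

### 4.1 Continuous-valued Time Series

**Regularity.** Suppose each $M_j$ is a compact set of positive continuous conditional densities with a common upper bound. Then $\mathcal P$ is regular. Indeed, $P_S$ is the integral of the bounded continuous function $\prod_{j\in S}p_j$ against $\prod_{j\notin S}p_j$. The latter is a probability density in the integrated variables, and it varies continuously in $L^1$ by Scheffé's lemma.

**Linear Gaussian mechanisms.** If $q$ has a nonzero coefficient on $x_k$, then the mean and variance of $p\circ q$ determine those of $p$. Hence an edge is never inert if the mechanism of its cause changes in any way.

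**Compactness is needed.** Let $a$ and $b$ be independent copies of a stationary Gaussian sequence whose spectral measure is continuous and singular. Such a sequence is weakly mixing (Cornfeld et al., 1982) and has zero entropy (de la Rue, 1993). With standard Gaussian noises, the two models
$$X^1_t=a_t+\epsilon_t,\qquad X^2_t=X^1_t+b_t+\epsilon'_t$$
and
$$X^2_t=(a_t+b_t)+\sqrt2\,\eta_t,\qquad X^1_t=\tfrac12X^2_t+\tfrac12(a_t-b_t)+\tfrac1{\sqrt2}\,\eta'_t$$
generate the same law. The processes $a+b$ and $a-b$ are independent, so both models satisfy every assumption except A3. Neither edge is inert. Thus even independence of the entire schedules cannot replace compactness.

**An inert edge.** On $[-1,1]^2$, let
$$P_t(x_1,x_2)=\mu_t(x_1)\,\nu_t(x_2)\,(1+\beta_tx_1x_2),$$
where $\mu_t,\nu_t$ are positive, continuous, even densities and $0<\beta_t<1$. Give $\mu,\nu,\beta$ the periods $2,3,5$. The order $(1,2)$ has factors of periods $2$ and $15$, and the order $(2,1)$ has factors of periods $3$ and $10$. Both orders are modular, although every mechanism changes. The clock of $\beta$ can be assigned to either variable.

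### 4.2 Discrete-valued Time Series

**A simple sufficient condition.** Suppose that for each $z$ the vectors $p(\cdot\mid z)$, $p\in M_k$, span all functions of $x_k$. Then no edge leaving $k$ is inert. Otherwise we would have
$$\sum_{x_k}p(x_k\mid z)\,[\,q(x_j\mid x_k,z)-\bar q(x_j\mid z)\,]=0\quad\text{for all }p\in M_k,$$
and no $q\in M_j$ would depend on $x_k$. For a binary variable, the condition says only that none of its conditional probabilities is constant in time.

**Zero entropy is needed.** Every finite-valued schedule of positive entropy defeats recovery for some choice of mechanisms.

**Proposition 4.1.** *Let $(s_t)$ be a stationary ergodic sequence in $[K]$ with entropy rate $h>0$. There is a model whose schedule is a relabelling of $s$, which satisfies A1–A3 and A5 and has no contemporaneous edges, with the following property. Every estimator, even one that knows the model, returns a wrong parent set at each time with probability bounded away from zero.*

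### 4.3 Case Study

We return to semi-stationary series, now with contemporaneous effects. Assume A1–A3, pairwise coprime periods, and no inert edge. Let $\Omega$ be the period of $(P_t)$. For an order $\sigma$, let $\omega_j(\sigma)$ be the period of the factor of variable $j$. Then
$$\prod_{j=1}^n\omega_j(\sigma)\ \ge\ \Omega,\qquad\text{with equality exactly for the topological orders of }G.$$

To see this, note that in every order the least common multiple of the periods is $\Omega$. Equality therefore means that they are pairwise coprime. The order is then modular by the Chinese remainder theorem, and topological by Lemma 3.4. Conversely, a topological order has the true mechanisms as its factors.

So the causal orders are those whose clocks have the smallest product of periods.

## 5 Conclusions

For compact families of positive mechanisms, modularity determines causal direction, and inert edges are the only obstruction. With a schedule of zero entropy, a single trajectory then reveals the whole time-varying model.

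The guarantees are asymptotic, and Theorem 3.5 covers only discrete series with independently changing mechanisms. Truncating the Gaussian schedules of Section 4.1 gives identifiable models that approach an unidentifiable one, so rates will need further conditions. Hidden confounding between the blocks of Corollary 3.6 is not covered.

# Appendix

## A Recovering the Kernels

**Lemma A.1.** *Let $(\theta,X)$ be stationary and let $\theta$ satisfy A4. For every $t$, the future $X_{\ge t}$ is independent of $\theta$ given $X_{<t}$. The same holds with time reversed.*

*Proof.* Let $\xi_t$ be the cell of $X_t$ in the $L$th partition, and let $\zeta_t$ be as in A4. By stationarity and the chain rule for mutual information,
$$
\begin{aligned}
T\,I(\xi_0;\zeta_0\mid\xi_{<0})&=\sum_{t=1}^TI(\xi_t;\zeta_t\mid\xi_{<t})\le\sum_{t=1}^TI(\xi_t;\zeta_{1:T}\mid\xi_{<t})\\
&=I(\xi_{1:T};\zeta_{1:T}\mid\xi_{\le0})\le H(\zeta_{1:T})=o(T).
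\end{aligned}
$$
Hence $I(\xi_0;\zeta_0\mid\xi_{<0})=0$. Since $\zeta_0$ is an arbitrary finite-valued function of $\theta$,
$$\Pr(X_0\in E\mid\xi_{<0},\theta)=\Pr(X_0\in E\mid\xi_{<0})$$
for every cell $E$ of the $L$th or any earlier partition.

Fix $E$ and let $L\to\infty$. By martingale convergence, the identity holds with $X_{<0}$ in place of $\xi_{<0}$. So $X_0$ is independent of $\theta$ given $X_{<0}$. Applying this at times $t,t+1,\dots$ and using the contraction property of conditional independence proves the claim. The hypotheses are unchanged by time reversal. ∎

**Proof of Lemma 3.2.** Let $\mathcal F_L$ be the finite $\sigma$-field generated by the cells of $X_{t-\tau-1},\dots,X_{t-\tau-L}$ in the $L$th partition. These $\sigma$-fields increase to $\sigma(X_{<t-\tau})$.

Let $\varphi$ range over a countable convergence-determining set of bounded continuous functions. By the ergodic theorem, the average of $\varphi(W_s,X_s)$ over $\Pi_L(t)\cap[T]$ tends to $E[\varphi(W_t,X_t)\mid\mathcal F_L]$. By martingale convergence, the limit in line 3 is therefore the law of $(W_t,X_t)$ given $X_{<t-\tau}$.

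By Lemma A.1, this is also the law given $(X_{<t-\tau},\theta)$. By A1, it has density $\rho(w)P_t(x\mid w)$, where $\rho$ is a product of $\tau$ kernels and so is positive and continuous. Its continuous conditional density is unique and equals $P_t$. Finally, ergodicity makes $\{P_t\}$ dense in the support $\mathcal P$. ∎

**One-sided data.** We have shown that $P_t=\psi_t(X)$ almost surely, for a map $\psi_t$ that does not depend on the model. The kernel $P_t$ is also a function of $\theta$. By the reversed Lemma A.1, $X$ and $\theta$ are independent given $X_{\ge1}$. So $P_t$ is conditionally independent of itself, and the conditional law of $\psi_t(X)$ given $X_{\ge1}$ is the point mass at $P_t$. This conditional law is determined by the law of $X$, which $X_{\ge1}$ determines by the ergodic theorem.

## B Rigidity

We first treat two variables, each possibly a vector. For a density $P(u,v)$, we write $P(u)$, $P(v)$, $P(v\mid u)$ and $P(u\mid v)$ for its marginals and conditionals.

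**Lemma B.1.** *Let $\mathcal F$ be a family of positive continuous probability densities $P(u,v)$ with finite continuous marginals, compact under pointwise convergence. Suppose that $Q(u)P(v\mid u)$ and $Q(v)P(u\mid v)$ belong to $\mathcal F$ for all $P,Q\in\mathcal F$. Then for all $P,Q\in\mathcal F$,*
$$\int Q(u)P(v\mid u)\,du=P(v),\qquad\int Q(v)P(u\mid v)\,dv=P(u).$$

*Proof.* Fix base points $u_0,v_0$. The *odds ratio* of $P$ is the function
$$\frac{P(u,v)\,P(u_0,v_0)}{P(u,v_0)\,P(u_0,v)}.$$
Each splice multiplies $P$ by a function of one variable, so it preserves the odds ratio of $P$. Let $\mathcal C$ be the set of members of $\mathcal F$ that share a given odds ratio. It is compact and closed under both splices. For $P\in\mathcal C$, define
$$f_P(u)=\log\frac{P(u,v_0)}{P(u_0,v_0)},\qquad g_P(v)=\log\frac{P(u_0,v)}{P(u_0,v_0)} .$$
The function $f_P$ depends only on $P(u\mid v)$, and $g_P$ depends only on $P(v\mid u)$. Also $f_P=a_P+b_P$, where
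$$a_P(u)=\log\frac{P(u)}{P(u_0)},\qquad b_P(u)=\log\frac{P(v_0\mid u)}{P(v_0\mid u_0)} .$$
Consequently,
$$R=Q(u)P(v\mid u)\quad\text{has}\quad f_R=a_Q+b_P.\tag{2}$$

The sets $\Phi=\{f_P:P\in\mathcal C\}$ and $\Gamma=\{g_P:P\in\mathcal C\}$ are compact under pointwise convergence. Call a member of either set *extreme* if it is not the midpoint of two distinct members.

*Step 1: for each $u$, the maximum of $f(u)$ over $\Phi$ is attained at an extreme member, and so is the minimum.*

This is the usual Krein–Milman argument. Take a dense sequence $u_1,u_2,\dots$. Among the optimizers of $f(u)$, keep those that maximize $f(u_1)$. Among these, keep those that maximize $f(u_2)$, and so on. The resulting nested compact sets have a common element, which is unique by continuity. If it is the midpoint of two members, both lie in each of the nested sets, so both equal it. In the same way, $\Gamma$ has an extreme member.

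*Step 2: if $g_P$ is extreme and $Q\in\mathcal C$, then $R=Q(u)P(v\mid u)$ satisfies $R(v)=P(v)$.*

We have $g_R=g_P$. Put
$$r(v)=\log\frac{R(v)}{P(v)}-\log\frac{R(v_0)}{P(v_0)} .$$
The densities $R(v)P(u\mid v)$ and $P(v)R(u\mid v)$ belong to $\mathcal C$. Their $g$-functions are $g_P+r$ and $g_P-r$. Extremality forces $r=0$, and normalization gives $R(v)=P(v)$.

By symmetry, if $f_Q$ is extreme and $P\in\mathcal C$, then $P(v)Q(u\mid v)$ has $u$-marginal $Q(u)$.

*Step 3: if $g_P$ and $f_Q$ are both extreme, then $b_Q=b_P$.*

Let $R_1=Q(u)P(v\mid u)$ and $R_2=P(v)Q(u\mid v)$. By Step 2, both have marginals $Q(u)$ and $P(v)$. They have the same odds ratio, so $\log(R_1/R_2)=\alpha(u)+\beta(v)$ for some continuous $\alpha$ and $\beta$.

We claim that $R_1=R_2$. This is the uniqueness of matrix scaling (Sinkhorn, 1967), which we prove in the form needed. Equality of the marginals gives
$$\iint(R_1-R_2)\,\big(\tanh\alpha(u)+\tanh\beta(v)\big)\,du\,dv=0 .$$
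Since $\tanh$ is odd and strictly increasing, both factors of the integrand have the sign of $\alpha+\beta$. The integrand is thus continuous and nonnegative, and it is positive wherever $\alpha+\beta\ne0$. So $\alpha+\beta$ vanishes identically.

By (2), $f_Q=f_{R_2}=f_{R_1}=a_Q+b_P$. Hence $b_Q=b_P$.

*Step 4: $b_R$ is the same for all $R\in\mathcal C$.*

Fix $P$ with $g_P$ extreme, and fix $u$. By Step 1, choose $Q$ such that $f_Q$ is extreme and maximizes $f(u)$ over $\Phi$. For any $R\in\mathcal C$, the function $a_Q+b_R$ lies in $\Phi$ by (2). Therefore
$$a_Q(u)+b_R(u)\le a_Q(u)+b_Q(u),$$
and Step 3 gives $b_R(u)\le b_P(u)$. Using the minimum instead gives $b_R(u)\ge b_P(u)$.

*Conclusion.* By Step 4, $f_R$ determines $a_R$ within $\mathcal C$, and hence determines the marginal $R(u)$. Let $P,Q\in\mathcal F$ be arbitrary, and take $\mathcal C$ to be the class of $P$. The density $Q(v)P(u\mid v)$ lies in $\mathcal C$ and has the same $f$ as $P$. So its $u$-marginal is $P(u)$. The other identity follows by symmetry. ∎

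**Proof of Lemma 3.3.** If one of $S,S'$ contains the other, (1) is immediate. Otherwise, fix $w$ and $x_{S\cap S'}$, and put $u=x_{S\setminus S'}$ and $v=x_{S'\setminus S}$. For $P\in\mathcal P$, let
$$\tilde P(u,v)=P_{S\cup S'}/P_{S\cap S'} .$$
By regularity, these densities meet the continuity and compactness hypotheses of Lemma B.1. Direct calculation gives
$$\widetilde{Q\star_SP}=\tilde Q(u)\tilde P(v\mid u),\qquad\widetilde{Q\star_{S'}P}=\tilde Q(v)\tilde P(u\mid v).$$
As $S$ and $S'$ are cuts, the family $\{\tilde P\}$ is closed under both splices.

Let $R=Q\star_SP$. Lemma B.1 gives $\tilde R(v)=\tilde P(v)$, that is,
$$R_{S'}/R_{S\cap S'}=P_{S'}/P_{S\cap S'}.$$
Since $R_{S\cap S'}=Q_{S\cap S'}$, this is (1). It follows that
$$Q\star_{S\cap S'}P=(Q\star_SP)\star_{S'}P\in\mathcal P,$$
so $S\cap S'$ is a cut. ∎

## C Soundness of SPLICE

**Lemma C.1.** *Any two modular orders are linked by a sequence of exchanges of neighbours that passes only through modular orders.*

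*Proof.* Suppose the modular orders $\pi$ and $\sigma$ agree in their last $m$ positions, where $0\le m<n$. Let $V$ be the set of remaining variables, and let $k$ be the last of them in $\sigma$. Then $V\setminus\{k\}$ is a cut.

In $\pi$, move $k$ to the right one place at a time until it is last in $V$. Each initial segment of an intermediate order is either an initial segment of $\pi$ or the intersection of one with $V\setminus\{k\}$. It is a cut by Lemma 3.3, so all these orders are modular. The final one agrees with $\sigma$ in its last $m+1$ positions, and induction completes the proof. ∎

**Lemma C.2.** *Assume A1–A5. Let $k\to j$ be an edge of $G$, and take a topological order in which $k$ immediately precedes $j$. Exchanging $k$ and $j$ gives a modular order if and only if the edge is inert.*

*Proof.* Every topological order has the true mechanisms as its factors, so it is modular by A5. Since $k$ and $j$ are neighbours, the edge is the only directed path between them.

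Let $Z$ be the set of predecessors of $k$, and put $S=Z\cup\{k\}$ and $S'=Z\cup\{j\}$. The set $S$ is a cut, and the new order is modular exactly when $S'$ is a cut. Write two arbitrary members of $\mathcal P$ as
$$P=P_Z\,p\,q\,\rho,\qquad P'=P'_Z\,p'q'\rho',$$
where $p,p'\in M_k$ and $q,q'\in M_j$, and $\rho,\rho'$ are the products of the later factors. Then $P_{S'}=P_Z\,(p\circ q)$. If condition 1 of Definition 2.5 holds, it follows that
$$P'\star_{S'}P=P'_Z\;p\;\frac{q\,\bar q'}{\bar q}\;\rho.\tag{3}$$

If the edge is inert, the right side of (3) belongs to $\mathcal P$ by condition 2 and A5. So $S'$ is a cut.

Conversely, suppose $S'$ is a cut. Identity (1), applied to $P'\star_SP$, reads
$$P'_Z\,(p'\circ q)=P'_Z\,(p\circ q).$$
By A5 the choices of $p,p',q$ are unrestricted, so condition 1 holds. The kernel $R$ in (3) then belongs to $\mathcal P$. Identity (1) with $S$ and $S'$ exchanged gives $R_S=P'_Z\,p$. Integrating out the later variables in (3) gives
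$$R_{S\cup\{j\}}=P'_Z\,p\,q\,\bar q'/\bar q.$$
The factor of $R$ for variable $j$ is therefore $q\,\bar q'/\bar q$, and it belongs to $M_j$. This is condition 2. ∎

**Proof of Lemma 3.4.** Topological orders are modular, as noted above.

Suppose some modular order is not topological. Link the causal order to it by Lemma C.1, and consider the first exchange that produces a non-topological order. This exchange reverses an edge of $G$, which is inert by Lemma C.2.

Conversely, let $k\to j$ be inert. It is the only directed path from $k$ to $j$, so contracting it leaves $G$ acyclic. Hence some topological order places $k$ immediately before $j$. By Lemma C.2, exchanging them gives a modular order, which is not topological. ∎

**Proof of Theorem 3.1.** (a) The first claim is Lemma 3.2. Without contemporaneous edges, $p_{j,t}$ is the marginal $(P_t)_{\{j\}}$.

(b) By Lemma 3.2, $\hat{\mathcal P}=\mathcal P$. Throughout line 5, the set $V$ is a cut. If $k$ is its last member in the causal order, then $V\setminus\{k\}=V\cap[k-1]$ is a cut by Lemma 3.3. So the loop can always continue. Whichever choices it makes, all initial segments of the resulting order are cuts. That order is modular, and hence topological by Lemma 3.4. The factors of $P_t$ in it are the true mechanisms.

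(c) By the proof of Lemma 3.4, some modular order reverses the inert edge $k\to j$. Factor each $P_t$ in that order to obtain a new schedule. At every time, the old and new mechanisms determine each other continuously. Thus A1–A4 hold with the same $X$ and the same $\mathcal P$, and A5 holds by the choice of order.

The new model never has the edge $X^k_t\to X^j_t$. The original model has it at a positive fraction of times, because dependence on $x_k$ defines a nonempty open subset of the support.

The statement about one-sided data was proved in Appendix A. ∎

**Proof of Corollary 3.6.** The smallest cut exists by Lemma 3.3. The trajectory determines it by Lemma 3.2, whose proof uses only the kernels $P_t$. The block of $j$ and its ancestors form an initial segment of a topological order of the blocks. Their union is therefore a cut, and it contains $C(j)$.

Suppose $S'=C(j)$ misses a block $B$. Let $S$ be the union of $B$ and all earlier blocks, and let $P,Q\in\mathcal P$ differ only in the mechanism of $B$. Then $Q=Q\star_SP$. Also $Q_{S\cap S'}=P_{S\cap S'}$, because $S\cap S'\subseteq S\setminus B$. By (1), $Q_{S'}=P_{S'}$, and in particular $Q_{\{j\}}=P_{\{j\}}$. ∎

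## D Consistent Estimator

**Proof of Theorem 3.5.** Let $N(c,w)$ and $N(c)$ be the marginal counts. By A3 there is $\lambda>0$ with $\Pr(W_t=w\mid\theta,X_{<t-\tau})\ge\lambda$ for all $w$. Given $\theta$, the sum
$$\sum_t1\{c_t=c,\,W_t=w\}\big(1\{X_t=x\}-P_t(x\mid w)\big)$$
is a martingale with bounded increments. The sum
$$\sum_t1\{c_t=c\}\big(1\{W_t=w\}-\Pr(W_t=w\mid\theta,X_{<t-\tau})\big)$$
splits into $\tau$ such martingales, one for each residue of $t$ modulo $\tau$. There are $T^{o(1)}$ triples $(c,w,x)$. By Azuma's inequality and the Borel–Cantelli lemma, almost surely all these sums are at most $T^{0.6}$ in absolute value for large $T$.

Fix $w$, $x$ and $\varepsilon>0$. The proof of Lemma 3.2 shows that $P_t$ is almost surely a function of $X_{<t-\tau}$. So there is a function $g$ of finitely many of these slices, with values in $[0,1]$, such that $E|P_t(x\mid w)-g|<\varepsilon$. For large $T$ we may write it as $g(c_t)$.

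Contexts with $N(c)<T^{0.7}$ account for $o(T)$ times. Every other context has $N(c,w)\ge\lambda N(c)/2$ for large $T$. Uniformly over those contexts and over times with $c_t=c$,
$$|\hat P^T_t(x\mid w)-g(c)|\le o(1)+\frac2{\lambda N(c)}\sum_{s:\,c_s=c}|P_s(x\mid w)-g(c)| .$$
Summing over $t$ and applying the ergodic theorem gives
$$\limsup_{T\to\infty}\frac1T\sum_t|\hat P_t^T(x\mid w)-P_t(x\mid w)|\le(1+2/\lambda)\,\varepsilon .$$
This proves the first claim.

It follows that the empirical law of the $\hat P^T_t$ converges weakly to the law of $P_0$. Factorization in any order is continuous at positive kernels, and the factors lie in a bounded set. So the score of each order converges to its population value, which is zero exactly when the factors of $P_0$ in that order are independent.

The causal order has limiting score zero. Any order with limiting score zero is modular, because the support of a product measure is the product of the supports. By Lemma 3.4, such an order is topological. There are finitely many orders, so the second claim follows. ∎

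## E Schedules of Positive Entropy

**Proof of Proposition 4.1.** Measure entropy in nats, and choose $\gamma>0$ with $\gamma^2=\min(h/2,1/4)$. Let $X^1_t,\dots,X^K_t$ be independent fair bits. Let $X^{K+1}_t$ equal $X^{s_t}_{t-1}$ with probability $(1+\gamma)/2$, and its complement otherwise.

A1 and A3 are clear. A2 holds because the product of an ergodic process and an independent i.i.d. process is ergodic. A5 holds because only one mechanism varies. The parent set of $X^{K+1}_t$ determines $s_t$.

Given $s$, each time slice adds at most $\gamma^2$ to the Kullback–Leibler divergence from the uniform law. So any $m$ consecutive slices have mutual information at most $m\gamma^2$ with $s$. By stationarity,
$$H(s_{1:T})\le(T+2L)\gamma^2+T\,H(s_0\mid X_{-L},\dots,X_L).$$
Divide by $T$, and let $T\to\infty$ and then $L\to\infty$. This gives $H(s_0\mid X)\ge h/2>0$. The smallest possible probability of error in guessing $s_t$ from the whole trajectory is therefore positive, and by stationarity it is the same for every $t$. ∎
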